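# Spurious fixed points of distributional value gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional Sobolev training fits a generative critic to the joint law of the return and its action-gradient. Its Bellman target also contains the critic's state-gradient, which is not fitted. The known contraction theorems bridge this gap with a Lipschitz coupling assumption. We study what remains without that assumption, for policy evaluation with an exact differentiable simulator and the population loss.

With additive Gaussian reward noise and a differentiable transition density, zero-loss critics exist at every discount $\gamma<1$. We classify their laws up to Wasserstein closure. The resulting set has a least element in convex order and is unbounded wherever the action moves the next state. If the on-policy return law is singular, at most one law has zero loss.

For simulators with $N\ge2$ noise outcomes, uniqueness is guaranteed exactly when $\gamma N<1$. In that range, if the true return and the iterates are uniformly $C^2$, exact fitted iteration has action-averaged Wasserstein error $O((\gamma N)^{k/2})$, and this rate is attained. Finally, in a toy environment with fair $\pm1$ rewards, uniqueness holds when $1/\gamma$ is a Pisot number and fails for almost every $\gamma>2^{-1/2}$.

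## 1 Introduction

In continuous control, an actor improves by following the action-gradient of a learned critic. Two ways of enriching that critic meet in this paper.

- **Fitting gradients.** A differentiable world model supplies Bellman targets for the critic's derivatives (Czarnecki et al., 2017; D'Oro & Jaśkowski, 2020).
- **Fitting distributions.** The return law is the unique fixed point of a contraction (Bellemare et al., 2017), so zero Bellman error certifies a distributional critic.

Debes & Tuytelaars (2026a) combine the two. Their *complete* Sobolev operator backs up the joint law of the return and both of its gradients. Their algorithm uses the cheaper *incomplete* operator, which keeps only the action-gradient. They prove contraction under a smoothness–horizon condition $\gamma\kappa<1$. For the incomplete operator they also assume that the distance between two state-gradient laws is at most a constant times the distance between the fitted laws.

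We ask whether that assumption can be removed. Does zero Bellman error still certify the critic? In the regimes below, the answer is governed by the fine structure of the return law, which Jacobian bounds do not capture.

**Paper contributions.**

1. For stable controllable linear dynamics with uniform reward noise, leaving a single state direction out of the loss allows zero-loss critics with arbitrarily large action-gradient variance (Proposition 1).
2. With Gaussian reward noise and a differentiable transition density, we classify the zero-loss laws up to closure. No relation between $\gamma$ and the Jacobians is needed (Theorem 1).
3. Singular return laws restore uniqueness. With $N$ noise outcomes, the sharp worst-case condition is $\gamma N<1$ (Theorem 2). Under uniform $C^2$ bounds, the sharp action-averaged rate is $(\gamma N)^{k/2}$ (Theorem 3).
4. In a toy environment we give a necessary and sufficient condition for uniqueness. With coin-flip rewards, the discounts that satisfy it do not form an interval (Theorem 4 and Corollary 4.1).

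## 2 Background

### 2.1 Notation and setting

Let $\mathcal S=[0,1]^n$, $\mathcal A=[0,1]^m$ and $\gamma\in(0,1)$, and fix a deterministic $C^1$ policy $\pi$. A simulator with noise $\varepsilon$ returns a next state $f(s,a,\varepsilon)$ and an integrable reward $r(s,a,\varepsilon)$. Both are $C^1$ in $(s,a)$, with uniformly bounded gradients.

Running the simulator with i.i.d. noise gives the pathwise return $Z^\pi(s,a)=\sum_t\gamma^tr(s_t,a_t,\varepsilon_t)$. We write $\nu_s$ for the law of $Z^\pi(s,\pi(s))$.

For a random $C^1$ function $Y$, set $JY(x)=\mathrm{Law}(Y(x),\nabla Y(x))$. We write $W_1$ for the Euclidean Wasserstein distance and $\bar W_1$ for its supremum over inputs.

### 2.2 Consistent critics

A *critic* is a random $C^1$ function $Z$ on $\mathcal S\times\mathcal A$ whose *trace* $V_Z(s)=Z(s,\pi(s))$ satisfies $\mathbb E\sup_s(|V_Z|+\|\nabla V_Z\|)<\infty$. Its Sobolev law and its Bellman target are
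$$
\eta_Z(s,a)=\mathrm{Law}\big(Z(s,a),\nabla_aZ(s,a)\big),\qquad
(\mathcal TZ)(s,a)=r(s,a,\varepsilon)+\gamma V_Z(f(s,a,\varepsilon)),
$$
where $\varepsilon$ is independent of $Z$.

**Definition 1.** The critic $Z$, and its law $\eta_Z$, are *consistent* if $\eta_Z=\eta_{\mathcal TZ}$ at every $(s,a)$.

Consistency means zero population loss under any divergence that separates laws, including Wasserstein distances and max-sliced MMD. If $Z^\pi$ is a critic, it is consistent.

By the chain rule, $\eta_{\mathcal TZ}=\mathcal B(JV_Z)$, where
$$
(\mathcal B\lambda)(s,a)=\mathrm{Law}\big(r+\gamma Z',\ \nabla_ar+\gamma(\partial_af)^{\!\top}G'\big),\qquad (Z',G')\mid\varepsilon\ \sim\ \lambda_{f(s,a,\varepsilon)}.\tag{1}
$$
The map $\mathcal B$ is $\bar W_1$-Lipschitz because $\partial_af$ is bounded.

The scalar distributional Bellman operator contracts $\bar W_1$, so a consistent critic has the true return laws. Differentiating $\mathbb E\,\mathcal TZ$ shows that it also has the true mean action-gradient. The question concerns the rest of the gradient law.

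## 3 A hidden degree of freedom

Let $X$ be uniform on the unit sphere of $\mathbb R^3$, and define the *rotating uniform*
$$
U(\alpha)=X_1\cos\alpha+X_2\sin\alpha .\tag{2}
$$
By Archimedes' theorem, $U(\alpha)$ and $U'(\alpha)$ are uniform on $[-1,1]$ for every $\alpha$. Letting $\alpha$ depend on the state changes a generator's state-gradient and leaves its Sobolev law intact. The backup (1) then carries the change into the action-gradient.

**Proposition 1 (One omitted direction suffices).** *Let the reward be $r_0(s,a)$ plus independent noise, uniform on $[-\sigma,\sigma]$. Suppose the maps $s\mapsto f(s,\pi(s),\varepsilon)$ are $L$-Lipschitz, with $\gamma L<1$. For every $\ell\in\mathbb R^n$ there is a critic $Z^\ell$, with uniformly bounded values and gradients, such that:*

1. *$Z^\ell$ and $\mathcal TZ^\ell$ have the same joint law of value, action-gradient and all state derivatives orthogonal to $\ell$.*
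2. *With $b_t=\nabla_a(\ell\cdot s_t)$,*
$$
\mathrm{Cov}(\nabla_aZ^\ell)=\mathrm{Cov}(\nabla_aZ^\pi)+\frac{\sigma^2}{3}\sum_{t\ge1}\gamma^{2t}\,\mathbb E[b_tb_t^{\top}].
$$

The proof is in Appendix A. Take $\sigma>0$, a constant policy and dynamics $As+Ba+\text{noise}$ with $\gamma\|A\|<1$. Then $b_t=B^\top(A^\top)^{t-1}\ell$. If $(A,B)$ is controllable, some $b_t$ is nonzero for each $\ell\neq0$, and scaling $\ell$ makes the excess variance arbitrarily large. *Even with a scalar action, no fixed proper subspace of state directions can replace the complete operator.*

These critics do not contradict the theorems of Debes & Tuytelaars (2026a). For $\ell\ne0$, the pair $(Z^\ell,\mathcal TZ^\ell)$ has equal Sobolev laws and different state-gradient laws. It therefore violates their coupling assumption for every constant.

## 4 Theoretical results

We first describe all consistent laws when the noise is smooth.

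**Assumption (G).**
- The reward is $r_0(s,a)+\sigma\varepsilon_r$ with $\sigma>0$, and the next state is $f(s,a,\varepsilon_f)$. The variable $\varepsilon_r$ and the vector $\varepsilon_f$ are independent standard Gaussians.
- The map $f$ is $C^1$ in all its arguments, with bounded derivatives.
- The next state has a density $q(y\mid s,a)$, with $q$ and $\nabla_{s,a}q$ continuous on $\mathcal S\times\mathcal S\times\mathcal A$.

An example is $f=\mathrm{sigmoid}(\mu(s,a)+\varepsilon_f)$ for any $C^1$ map $\mu$, so the Jacobians may be arbitrarily large.

Under (G), the distribution function $F(s,z)$ of $\nu_s$ is $C^1$ with $\partial_zF>0$ (Lemma 1). Put
$$
v(s,z)=-\nabla_sF(s,z)/\partial_zF(s,z).
$$
Let $\mathcal M$ be the convex set of $W_1$-continuous fields $s\mapsto\lambda_s$ of integrable laws on $\mathbb R\times\mathbb R^n$ such that $(Z,G)\sim\lambda_s$ satisfies
$$
Z\sim\nu_s,\qquad \mathbb E[G\mid Z]=v(s,Z).\tag{3}
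$$
Let $\lambda^{\min}$ be the field with $G=v(s,Z)$.

**Theorem 1 (Classification under smooth noise).** *Assume (G), and let $\gamma\in(0,1)$ be arbitrary.*

*(a) Every consistent law belongs to $\mathcal B\mathcal M$.*

*(b) Every element of $\mathcal B\mathcal M$ is a $\bar W_1$-limit of consistent laws.*

*(c) The law $\eta^{\min}=\mathcal B\lambda^{\min}$ is consistent. For every consistent $\eta$, every $(s,a)$ and every Borel $\varphi(z,g)\ge0$ that is convex in $g$,*
$$
\int\varphi\,d\eta^{\min}(s,a)\le\int\varphi\,d\eta(s,a).
$$

*(d) If $\partial_af(s,a,\cdot)$ is not almost surely zero, then $\mathbb E\|\nabla_aZ(s,a)\|$ is unbounded over consistent critics.*

Beyond one simulator step, the loss therefore imposes only the constraint (3) on the gradient, up to closure. That constraint already follows from having the correct return laws.

**Towards uniqueness.** Rotating the noise requires room in the return distribution. Singular laws leave none.

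**Theorem 2 (Uniqueness without coupling).**

*(a) If $\nu_s$ is Lebesgue-singular for almost every $s$, there is at most one consistent law.*

*(b) This is the case if rewards are bounded and $\varepsilon$ is discrete, with Shannon entropy $H$ satisfying $\gamma e^{H}<1$. In particular, it is the case if $\varepsilon$ has $N$ outcomes and $\gamma N<1$.*

*(c) For every $N\ge2$ and $\gamma\in[1/N,1)$, some simulator with $N$ outcomes and $\|\nabla_{s,a}f\|\le1$ has infinitely many consistent laws under a constant policy.*

Call a critic *$M$-smooth* if, almost surely, it is $C^2$ in $a$ and $|Z|,|\partial_{a_i}Z|,|\partial^2_{a_i}Z|\le M$ everywhere, for all $i$. Define
$$
\mathrm{err}(Z)=\sup_s\int_{\mathcal A}W_1\big(\eta_Z(s,a),\eta_{Z^\pi}(s,a)\big)\,da .
$$

**Theorem 3 (Sharp rate).** *Let $N\ge2$ and $\gamma N<1$.*

*(a) Suppose $\varepsilon$ has $N$ outcomes and $Z^\pi,Z_0,Z_1,\dots$ are $M$-smooth critics. If $Z_{k+1}(s,a)$ and $\mathcal TZ_k(s,a)$ have the same law for all $k,s,a$, then for $k\ge1$,*
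$$
\mathrm{err}(Z_k)\le 2M\gamma^k+M\sqrt{12m}\,(\gamma N)^{k/2}.
$$

*(b) There are a simulator and a sequence satisfying these hypotheses for some $M$, and also $\eta_{Z_{k+1}}=\eta_{\mathcal TZ_k}$, such that $\mathrm{err}(Z_k)\ge\frac{3\gamma}{256}(\gamma N)^{k/2}$ for every odd $k$.*

Theorem 1 is proved in Appendix B, and Theorems 2 and 3 in Appendix C.

**Trade-off interpretation.** Without the coupling assumption, our uniqueness guarantee trades the horizon against the entropy of the simulator's noise. Part (c) of Theorem 2 shows that nonexpansive dynamics do not relax this trade-off. Moreover, the upper bound in Theorem 3 uses only scalar return laws, while the lower bound fits the action-gradients exactly. In this regime the gradient loss does not improve the worst-case rate.

## 5 Results on a toy environment

Take $\mathcal S=\mathcal A=[0,1]$, $\pi\equiv0$ and $f(s,a)=a$. The reward is a bounded random variable $R$ that does not depend on $(s,a)$. The true Sobolev law is $\nu\otimes\delta_0$, where $\nu=\mathrm{Law}(\sum_t\gamma^tR_t)$.

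The complete backup is $(z,g_a,g_s)\mapsto(R+\gamma z,\gamma g_s,0)$, which contracts at every discount. The incomplete one behaves differently.

**Theorem 4 (Exact criterion).** *This environment has a consistent law other than $\nu\otimes\delta_0$ if and only if $\nu$ dominates a positive multiple of Lebesgue measure on some nondegenerate interval. In that case, for every $K$, some consistent critic with smooth paths and uniformly bounded values and gradients has $\mathbb E|\partial_aZ|\ge K$ everywhere.*

**Corollary 4.1 (Coin-flip rewards).** *Let $R=\pm1$ with equal probabilities.*

- *The consistent law is unique if $\gamma<1/2$ or if $1/\gamma\in(1,2)$ is a Pisot number.*
- *It is not unique if $\gamma=2^{-1/j}$ for an integer $j\ge1$, nor for almost every $\gamma\in(2^{-1/2},1)$.*

For example, uniqueness fails at $2^{-1/2}\approx0.707$. It holds at $\gamma\approx0.755$, the reciprocal of the real root of $x^3=x+1$. It fails again at $2^{-1/3}\approx0.794$. The simulator is the same in all three cases, so *no condition $\gamma\kappa<1$ with $\kappa$ determined by the simulator and policy characterizes uniqueness.* The proofs are in Appendix D.

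## 6 Related works

**Gradient-aware and multivariate distributional RL.** The operators and the coupling assumption are due to Debes & Tuytelaars (2026a). Later work treats sliced divergences under matrix discounting and general MMD contraction (Debes & Tuytelaars, 2026b,c). Matrix discounting covers the complete operator, whose target is a function of the fitted law. To our knowledge, the zero-loss critics of the incomplete operator have not previously been described.

**Reparameterization.** Jankowiak & Obermeyer (2018) exploit the fact that one family of laws has many pathwise gradients. The conditional mean in (3) is the quantile sensitivity of Hong (2009) and the implicit gradient of Figurnov et al. (2018). The new content of Theorem 1 is that this freedom survives the Bellman equation. Its proof uses the transform of Rosenblatt (1952) and the scalar case of the theory of gradient Young measures (Kinderlehrer & Pedregal, 1991), which we reprove in the form needed.

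**Singular measures.** Lemma 5 is a probabilistic form of the principle that two transversal families of curves force absolute continuity (Alberti, 1993; see Bate & Orponen, 2019, for quantitative versions). The crossing estimate in Lemma 6 follows the idea of interaction estimates in kinetic theory (Bony, 1987). Corollary 4.1 relies on Erdős (1939) and Solomyak (1995). Further singular Bernoulli parameters are reported by OpenAI (2026). We do not use them, but by Theorem 4 every singular parameter gives uniqueness.

## 7 Conclusion, limitations and future work

The coupling assumption for the incomplete operator cannot be dropped in general. Under (G), its removal leaves the family of solutions in Theorem 1. For singular return laws, uniqueness holds without it.

We analyzed the population loss for a fixed policy, without truncation of the targets. The spurious critics have correct mean gradients, so our results concern the learned gradient distribution and do not show a bias in the actor. The critics in Theorem 1 have integrable on-policy gradients, but we do not prove uniform gradient bounds for them. The other constructions have such bounds. We leave open which solution stochastic gradient training selects, and an exact uniqueness criterion for general state-dependent return laws.

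## References

- G. Alberti (1993). Rank one property for derivatives of functions with bounded variation. *Proc. Roy. Soc. Edinburgh A* 123.
- D. Bate and T. Orponen (2019). Quantitative absolute continuity of planar measures with two independent Alberti representations. arXiv:1904.00756.
- M. Bellemare, W. Dabney and R. Munos (2017). A distributional perspective on reinforcement learning. *ICML*.
- J.-M. Bony (1987). Solutions globales bornées pour les modèles discrets de l'équation de Boltzmann en dimension 1 d'espace. *Journées EDP*.
- W. Czarnecki et al. (2017). Sobolev training for neural networks. *NeurIPS*.
- B. Debes and T. Tuytelaars (2026a). Distributional value gradients for stochastic environments. arXiv:2601.20071.
- B. Debes and T. Tuytelaars (2026b). Multivariate distributional reinforcement learning using sliced divergences. arXiv:2605.31222.
- B. Debes and T. Tuytelaars (2026c). Bellman contraction under MMD: a unified framework. arXiv:2611.17116.
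- P. D'Oro and W. Jaśkowski (2020). How to learn a useful critic? *NeurIPS*.
- P. Erdős (1939). On a family of symmetric Bernoulli convolutions. *Amer. J. Math.* 61.
- M. Figurnov, S. Mohamed and A. Mnih (2018). Implicit reparameterization gradients. *NeurIPS*.
- L. J. Hong (2009). Estimating quantile sensitivities. *Operations Research* 57.
- M. Jankowiak and F. Obermeyer (2018). Pathwise derivatives beyond the reparameterization trick. *ICML*.
- D. Kinderlehrer and P. Pedregal (1991). Characterizations of Young measures generated by gradients. *Arch. Rational Mech. Anal.* 115.
- OpenAI (2026). Arithmetic classification and non-Pisot singularity for Bernoulli convolutions. Preprint, github.com/openai/math.
- M. Rosenblatt (1952). Remarks on a multivariate transformation. *Ann. Math. Statist.* 23.
- B. Solomyak (1995). On the random series $\sum\pm\lambda^n$ (an Erdős problem). *Ann. of Math.* 142.

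## A Proof of Proposition 1

Let $U_0,U_1,\dots$ be independent copies of (2), independent of the transitions, and set
$$
Z^\ell(s,a)=\sum_{t\ge0}\gamma^t\big[r_0(s_t,a_t)+\sigma U_t(\ell\cdot s_t)\big].
$$
Since $\gamma L<1$, this series and its gradient converge uniformly, with deterministic bounds. The case $\ell=0$ is $Z^\pi$.

As a random function, $\mathcal TZ^\ell$ has the law of the same series with $U_0(\ell\cdot s)$ replaced by $U_0(0)$. Both of these terms are uniform and independent of the rest. Both have zero derivative in $a$ and in the directions orthogonal to $\ell$. This proves the first claim.

Differentiating gives
$$
\nabla_aZ^\ell=\nabla_aZ^\pi+\sigma\sum_{t\ge1}\gamma^tU_t'(\ell\cdot s_t)\,b_t.
$$
Given the transition noise, the variables $U_t'(\ell\cdot s_t)$ are independent, centered and of variance $1/3$. This proves the second claim. ∎

## B Results with smooth noise

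Assume (G) throughout. We write $\Phi$ and $\phi$ for the standard Gaussian distribution function and density, and $C$ for constants that may change between occurrences.

A generator $V(s,\xi)$, with $\xi$ a standard Gaussian vector, is a *tame lift* if:

- $V(s,\xi)\sim\nu_s$ for every $s$;
- $V$ is $C^1$ in $(s,\xi)$, with $|V|+\|\nabla_{s,\xi}V\|\le Ce^{C\|\xi\|}$.

### B.1 Extending a lift to a consistent critic

**Lemma 1 (Quantile generator).** *$F$ is $C^1$ with $\partial_zF>0$. The generator $Q(s,x)=F(s,\cdot)^{-1}(\Phi(x))$ is a tame lift, and $\nabla_sQ=v(s,Q)$.*

*Proof.* Let $B_y$ be the on-policy discounted sum of the rewards $r_0$ from state $y$. Put $\tau^2=\sigma^2/(1-\gamma^2)$ and $\bar r=\sup|r_0|/(1-\gamma)$. Summing the Gaussian reward noises gives
$$
F(s,z)=\int q(y\mid s,\pi(s))\;\mathbb E\,\Phi\Big(\frac{z-r_0(s,\pi(s))-\gamma B_y}{\tau}\Big)\,dy,\qquad |r_0+\gamma B_y|\le\bar r .
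$$
Differentiation under the integral shows that $F$ is $C^1$, with
$$
\partial_zF\ge C^{-1}e^{-z^2/2\tau^2-C|z|},\qquad \|\nabla_sF\|\le Ce^{-z^2/2\tau^2+C|z|}.
$$
For the second bound, use the Gaussian tail of $\Phi$ when $z\le0$. When $z\ge0$, differentiate the corresponding formula for $1-F$.

The formula for $F$ also gives $|Q(s,x)-\tau x|\le\bar r$. By the implicit function theorem, $\nabla_sQ=v(s,Q)$ and $\partial_xQ=\phi(x)/\partial_zF(s,Q)$. Both are therefore bounded by $Ce^{C|x|}$. ∎

**Lemma 2 (Extension).** *Every tame lift $V$ is the trace of a consistent critic.*

*Proof.* We sample the target's noise from its posterior, given that the on-policy target equals $V(s,\xi)$.

**Step 1: The target.** Let $\omega=(\varepsilon_f,\xi')$, a standard Gaussian vector in $\mathbb R^D$ with density $\phi_D$. Define
$$
X(s,a,\omega)=r_0(s,a)+\gamma V(f(s,a,\varepsilon_f),\xi'),\qquad X^\pi(s,\omega)=X(s,\pi(s),\omega).
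$$
Any critic with trace $V$ has target $X+\sigma\varepsilon_r$. The pair $(X^\pi(s,\omega)+\sigma\varepsilon_r,\ \omega)$ has density
$$
\rho(s,z,\omega)=\sigma^{-1}\phi\big((z-X^\pi(s,\omega))/\sigma\big)\,\phi_D(\omega).
$$
By the scalar Bellman equation, its $z$-marginal is $\nu_s$.

**Step 2: A differentiable posterior sampler.** The density $\rho$ is positive and $C^1$, and tameness gives $\rho+\|\nabla\rho\|\le Ce^{C\|\omega\|}\phi_D(\omega)$. By dominated convergence, the conditional distribution function of $\omega_i$ given $(z,\omega_1,\dots,\omega_{i-1})$ is $C^1$ in $(s,z,\omega_1,\dots,\omega_i)$. Its derivative in $\omega_i$ is positive.

Inverting these functions in turn gives a map $\Psi(s,z,u)$ that is $C^1$ in $(s,z)$. For $u$ uniform on $(0,1)^D$, it has the conditional law of $\omega$ given $z$.

**Step 3: The critic.** With $u$ independent of $\xi$, put $\omega_s=\Psi(s,V(s,\xi),u)$ and
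$$
\boxed{\,Z(s,a)=V(s,\xi)+X(s,a,\omega_s)-X^\pi(s,\omega_s).\,}
$$
This function is $C^1$ and has trace $V$.

Fix $s$. The pair $(V(s,\xi),\omega_s)$ has density $\rho(s,\cdot,\cdot)$. Hence $\omega_s$ and $(V(s,\xi)-X^\pi(s,\omega_s))/\sigma$ are independent standard Gaussians. The random function $a\mapsto Z(s,a)$ therefore has the law of $a\mapsto X(s,a,\omega)+\sigma\varepsilon_r$, so $Z$ is consistent. ∎

### B.2 Prescribing the state-gradient law

Below, $\theta$ is uniform on $[0,1]^n$ and "periodic" means $\mathbb Z^n$-periodic.

**Lemma 3 (Periodic potentials).** *Every centered integrable law on $\mathbb R^n$ is a $W_1$-limit of laws of $\nabla\psi(\theta)$, with $\psi$ smooth and periodic.*

*Proof.* Approximate the law by a centered one of finite support. That law is a mixture of centered laws with affinely independent supports. After adding points of small weight and recentering, we may assume that each component lives on the vertices $g_0,\dots,g_n$ of a simplex with $0$ in its interior.

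The function $(1+\min_jg_j\cdot\theta)_+$ has compact support. There its gradient takes only the values $g_j$, almost everywhere, and integrates to zero. Barycentric coordinates are unique, so these values occur in the prescribed proportions.

Fill all but a small part of the open cube with finitely many disjoint translated copies of these functions, rescaled so as to preserve gradients. Allocate volume according to the mixture weights. Then extend periodically and mollify. ∎

**Lemma 4 (Realization).** *Every $\lambda\in\mathcal M$ is a $\bar W_1$-limit of fields $JV$, with $V$ a tame lift.*

*Proof.* Consider smooth functions $\psi(s,z,u,\theta)$, with $u\in[0,1]$, that are periodic in $\theta$ and vanish for large $|z|$. Set
$$
\lambda^\psi_s=\mathrm{Law}\big(Z,\ v(s,Z)+\nabla_\theta\psi(s,Z,u,\theta)\big),
$$
where $Z\sim\nu_s$ and the uniform variables $u,\theta$ are independent. By Lemma 1 this field is $W_1$-continuous. Fix $\epsilon>0$.

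**Step 1: One state.** Let $(Z,G)\sim\lambda_{s_0}$ and $E=G-v(s_0,Z)$. Choose $L$ with $\mathbb E[\|E\|;|Z|>L]<\epsilon$. Partition $[-L,L]$ into intervals $I_i$ on which $z$ and $v(s_0,z)$ vary by less than $\epsilon$.

Resample $Z$ within its interval, and replace $E$ by zero when $|Z|>L$. This moves the law by at most $3\epsilon$. Given $Z\in I_i$, the variable $E$ is now independent of $Z$, and it is centered by (3).

Lemma 3 approximates this conditional law within $\epsilon$ by that of some $\nabla\psi_i(\theta)$. Take $\psi=\sum_i\chi_i(z)\psi_i(\theta)$, with smooth $\chi_i$ close enough to the indicators of $I_i$. Then $W_1(\lambda^\psi_{s_0},\lambda_{s_0})<5\epsilon$.

**Step 2: All states.** By continuity, the same bound holds near $s_0$. Take a finite cover of $\mathcal S$ by such neighborhoods, with functions $\psi^j$ and a subordinate smooth partition of unity $w_j$. By convexity of $W_1$, the mixture $\sum_jw_j(s)\lambda_s^{\psi^j}$ is within $5\epsilon$ of $\lambda_s$.

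Put $c_j=w_1+\dots+w_j$. The mixture is generated by $\sum_j\mathbf 1\{c_{j-1}(s)<u\le c_j(s)\}\,\psi^j$. Smoothing the indicators changes them only on a set of $u$ of arbitrarily small measure, uniformly in $s$. We obtain a smooth $\psi$ with $\bar W_1(\lambda^\psi,\lambda)<6\epsilon$.

**Step 3: Fast oscillation with exact marginals.** Enlarge $L$ so that $\psi=0$ for $|z|\ge L$. For small $\delta$, the map $T_\delta(s,z,u,\theta)=z+\delta\psi(s,z,u,\theta)$ is an increasing diffeomorphism in $z$. With $x$ an independent standard Gaussian, define
$$
Y_\delta(s)=T_\delta\big(s,Q(s,x),u,\theta+s/\delta\big).
$$
Since $\theta+s/\delta$ is uniform modulo $\mathbb Z^n$, the distribution function of $Y_\delta(s)$ is
$$
F_\delta(s,y)=\mathbb E\,F\big(s,T_\delta^{-1}(s,y,u,\theta)\big).
$$
It equals $F$ for $|y|\ge L$ and converges to $F$ in $C^1$ as $\delta\to0$. Hence $C_\delta(s,y)=F(s,\cdot)^{-1}(F_\delta(s,y))$ equals $y$ for $|y|\ge L$ and converges to $y$ in $C^1$.

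Set $V_\delta(s)=C_\delta(s,Y_\delta(s))$. Its law is exactly $\nu_s$. Writing $u$ and the coordinates of $\theta$ as $\Phi$ of independent Gaussians makes it a tame lift. Since $v$ is bounded on $\mathcal S\times[-L,L]$, the chain rule gives
$$
V_\delta=Q+o(1),\qquad \nabla_sV_\delta=v(s,Q)+\nabla_\theta\psi(s,Q,u,\theta+s/\delta)+o(1),
$$
uniformly in the state and the noise. Thus $JV_\delta\to\lambda^\psi$ in $\bar W_1$. ∎

### B.3 Proof of Theorem 1

(a) Let $V$ be the trace of a consistent critic. Then $V(s)\sim\nu_s$, and $JV$ is $W_1$-continuous by dominated convergence. For $h$ with $h'\in C_c^\infty$,
$$
\mathbb E\,h(V(s))=h(+\infty)-\int h'(z)F(s,z)\,dz .
$$
Differentiating in $s$ gives $\mathbb E[h'(V)\nabla V]=\int h'v\,d\nu_s$. Since $h'$ is arbitrary, (3) holds. So $JV\in\mathcal M$, and the critic's law is $\mathcal B(JV)$.

(b) Apply Lemma 4, then Lemma 2, and use that $\mathcal B$ is Lipschitz.

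(c) Lemmas 1 and 2 give consistency. For the inequality, apply Jensen's inequality in (1), conditionally on $(\varepsilon,Z')$, and use (a).

(d) Choose $e\in\mathbb R^n$ with $\mathbb E\|(\partial_af)^\top e\|>0$. Let $G=v(s,Z)\pm te$, with an independent fair sign. This defines a field in $\mathcal M$. The first moment of the gradient under its backup tends to infinity with $t$, and (b) transfers this to consistent critics. ∎

## C Results with singular returns

### C.1 Uniqueness

**Lemma 5 (Rigidity).** *Let $Y_1,Y_2$ be random $C^1$ functions on $[0,1]^d$ with the same one-point laws. If these laws are singular at almost every point, then $JY_1=JY_2$ everywhere.*

*Proof.* Let $Y$ be an equal mixture of $Y_1$ and $Y_2$. It suffices to show that, for almost every $x$, the gradient $\nabla Y(x)$ is almost surely a function of $Y(x)$. Both components then obey the same relation, so $JY_1(x)=JY_2(x)$. Weak continuity in $x$ extends this to every point.

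**Step 1: Transversal crossings are short.** Fix a coordinate $i$ and rationals $c<c'$, and put $b=c'-c$. Let $E_j$ be the event that $\partial_iY$ varies by at most $b/4$ over distances at most $1/j$. These events increase to an event of probability one. Define
$$
\mu^-_{x,j}=\mathbb P\big(Y(x)\in\cdot\,,\ \partial_iY(x)\le c,\ E_j\big),\qquad
\mu^+_{x,j}=\mathbb P\big(Y(x)\in\cdot\,,\ \partial_iY(x)\ge c',\ E_j\big).
$$

Let $\Delta$ be the difference of two independent copies of $Y$, and suppose both satisfy $E_j$. Cut each line in direction $i$ into $j$ equal segments. If $\partial_i\Delta\ge b$ somewhere on a segment, then $\partial_i\Delta\ge b/2$ throughout it. On that segment, $\{|\Delta|\le\delta\}$ has length at most $4\delta/b$. By Fubini's theorem,
$$
\int(\mu^+_{x,j}\otimes\mu^-_{x,j})\{|z-z'|\le\delta\}\,dx\le 4j\delta/b .
$$

**Step 2: The two measures are mutually singular.** Let $\mu=\mu^+_{x,j}\wedge\mu^-_{x,j}$. Two applications of Fatou's lemma show that, for almost every $x$,
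$$
\int\liminf_{\delta\to0}\frac{\mu([z-\delta,z+\delta])}{\delta}\,\mu(dz)<\infty .
$$
The measure $\mu$ is dominated by the law of $Y(x)$, so it is singular. The differentiation theorem for measures then makes the integrand infinite $\mu$-almost everywhere. Hence $\mu=0$.

**Step 3: Conclusion.** Mutual singularity passes to the increasing limits as $j\to\infty$. So the conditional law of $\partial_iY(x)$ given $Y(x)$ almost surely does not charge both $(-\infty,c]$ and $[c',\infty)$. This holds for all rational $c<c'$, so that law is a point mass. ∎

**Proof of Theorem 2.**

(a) The traces of two consistent critics have the one-point laws $\nu_s$. By Lemma 5 they have the same field $JV$, and both Sobolev laws equal $\mathcal B(JV)$.

(b) Choose $H'>H$ with $\gamma e^{H'}<1$. Consider the noise words of length $k$ that have probability at least $e^{-kH'}$. There are at most $e^{kH'}$ of them, and their total probability tends to one by the law of large numbers. Each confines the return to an interval of length $2\gamma^k\sup|r|/(1-\gamma)$. Thus $\nu_s$ gives mass tending to one to sets whose Lebesgue measure tends to zero, so it is singular. With $N$ outcomes, $H\le\log N$.

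(c) Let $D$ be uniform on $\{0,\dots,N-1\}$. The toy environment with $R=D$ and discount $1/N$ has a return uniform on $[0,N]$. Theorem 4, proved independently in Appendix D, gives it consistent critics $Z^\circ$ with arbitrarily large $\mathbb E|\partial_aZ^\circ|$.

Now take states $(x,y)\in[0,1]^2$, policy $\pi\equiv0$, and
$$
f=\big(x/(\gamma N),\,a\big),\qquad r=xD .
$$
The critic $xZ^\circ(y,a)$ has target $x\,[D+V_{Z^\circ}(a)/N]$. It is therefore consistent at discount $\gamma$. ∎

### C.2 The rate

The next inequality takes the place of the coupling assumption.

**Lemma 6 (A Landau inequality for laws).** *Let $Y,\tilde Y$ be random $C^2$ functions on $[0,1]^d$ whose derivatives $\partial_i$ and $\partial_i^2$ are bounded by $M$. Suppose that at every $x$,*
$$
\mathrm{Law}\,Y(x)=\sum_{j=1}^Kp_j\mu_j,\qquad \mathrm{Law}\,\tilde Y(x)=\sum_{j=1}^Kp_j\tilde\mu_j,
$$
*where the probability measures $\mu_j,\tilde\mu_j$ live on a common interval of length $\delta$. The weights, measures and intervals may depend on $x$. Then*
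$$
\boxed{\ \int W_1\big(JY(x),J\tilde Y(x)\big)\,dx\le\delta+\sqrt{6dMK\delta}.\ }
$$

*Proof.* Take $Y$ and $\tilde Y$ independent, and let $\Delta=Y-\tilde Y$.

**Step 1: A coupling at each point.** Attach to each value the conditional law of the gradient. This gives $JY(x)=\sum p_j\lambda_j$ and $J\tilde Y(x)=\sum p_j\tilde\lambda_j$. Let $e_j^2$ be the mean squared gradient difference under $\lambda_j\otimes\tilde\lambda_j$. The coupling $\sum p_j\,\lambda_j\otimes\tilde\lambda_j$ and the Cauchy–Schwarz inequality give
$$
W_1\big(JY(x),J\tilde Y(x)\big)\le\delta+\sum_jp_je_j\le\delta+\Big(K\sum_jp_j^2e_j^2\Big)^{1/2}.
$$
The measure $\sum p_j^2\,\lambda_j\otimes\tilde\lambda_j$ is dominated by $JY(x)\otimes J\tilde Y(x)$, and under it the two values differ by at most $\delta$. Therefore
$$
\sum_jp_j^2e_j^2\le\mathbb E\big[\|\nabla\Delta(x)\|^2;\ |\Delta(x)|\le\delta\big].
$$

**Step 2: Integration by parts.** Let $c$ clip its argument to $[-\delta,\delta]$. On each line in direction $i$,
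$$
\int_0^1\mathbf 1_{\{|\Delta|\le\delta\}}(\partial_i\Delta)^2\,dx_i
=\big[c(\Delta)\,\partial_i\Delta\big]_0^1-\int_0^1c(\Delta)\,\partial_i^2\Delta\,dx_i\le6M\delta .
$$
Integrate over the other coordinates, sum over $i$, and apply Jensen's inequality to the bound of Step 1. ∎

**Proof of Theorem 3(a).** Unroll the scalar recursion $k$ times. The law of $Z_k(s,a)$ is a mixture, over the $N^k$ noise words, of the laws of
$$
\sum_{t<k}\gamma^tr_t+\gamma^kZ_0(s_k,\pi(s_k)).
$$
The law of $Z^\pi(s,a)$ is the same mixture with $Z^\pi$ in place of $Z_0$. For each $s$, apply Lemma 6 on $\mathcal A$ with $K=N^k$ and $\delta=2M\gamma^k$. ∎

**Proof of Theorem 3(b).**

**Step 1: The simulator.** Put $\beta=\sqrt{\gamma N}<1$. Choose a smooth $g:[0,1]\to[0,1]$ with $g(x)=x/\beta$ on $[0,\beta/2]$ and $|g'|\le1/\beta$. Take states $(x,y)\in[0,1]^2$, a scalar action, $\pi\equiv0$, and
$$
f=(g(x),a),\qquad r=x^2D/N,
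$$
with $D$ uniform on $\{0,\dots,N-1\}$.

Let $x_t$ be the $t$-th iterate of $x$ under $g$. The chain rule gives $|x_t'|\le\beta^{-t}$ and $|x_t''|\le C\beta^{-2t}$. With $\Xi$ an independent uniform variable on $[0,1]$, set
$$
Y_k=\sum_{t<k}\gamma^tx_t^2D_t/N+\gamma^kx_k^2\,\Xi .
$$
As a random function, $\mathcal TY_k$ has the law of $Y_{k+1}$. Since $\gamma\beta^{-2}=1/N$, the functions $Y_k$ and $Z^\pi$ are uniformly bounded in $C^2$. None of them depends on $y$ or $a$.

**Step 2: A small rotation.** Let $b_k=\beta^k/2$. For $x\le b_k$,
$$
Y_k=x^2\Big(\sum_{t<k}D_tN^{-t-1}+N^{-k}\Xi\Big),
$$
and the bracket is uniform on $[0,1]$. Enlarge the probability space so that the bracket equals $(1+U(0))/2$, with $U$ as in (2). Fix a smooth $\chi$ supported in $(0,1)$ with $\chi(1/2)=1$, and define
$$
\tilde Y_k=Y_k+\frac{x^2}{2}\Big[U\big(\chi(x/b_k)\sin(y/b_k)\big)-U(0)\Big].
$$
The one-point laws are unchanged and neither function depends on $a$, so $\eta_{\tilde Y_k}=\eta_{Y_k}$. The added term is $b_k^2$ times a function of $(x/b_k,y/b_k)$ with uniformly bounded $C^2$ norm. Hence the $\tilde Y_k$ are also uniformly bounded in $C^2$.

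**Step 3: The sequence.** For even $k$, put $Z_k=\tilde Y_k$ and $Z_{k+1}=\mathcal T\tilde Y_k$. All these critics are $M$-smooth for a single $M$. The rotation vanishes at $y=0$, so the trace of $Z_{k+1}$ has the law of $Y_{k+1}$. Therefore $\eta_{\mathcal TZ_{k+1}}=\eta_{Y_{k+2}}=\eta_{Z_{k+2}}$, and every step is fitted exactly.

For even $k$ and $x=\beta b_k/2$,
$$
\mathbb E|\partial_aZ_{k+1}|=\frac{\gamma b_k}{16}\,|\cos(a/b_k)|,\qquad \partial_aZ^\pi=0 .
$$
Since $b_k\le1/2$, we have $\int_0^1|\cos(a/b_k)|\,da\ge\int_0^1\cos^2(a/b_k)\,da\ge3/8$. Thus $\mathrm{err}(Z_{k+1})\ge\frac{3\gamma}{256}\beta^{k}\ge\frac{3\gamma}{256}\beta^{k+1}$. ∎

## D The toy environment

**Proof of Theorem 4.**

**Necessity.** Let $V$ be the trace of a consistent critic, so that $V(s)\sim\nu$ for every $s$. If $V$ is almost surely constant in $s$, the critic's law is $\nu\otimes\delta_0$ by (1).

Otherwise, by countability, there are a nondegenerate rational interval $I$, an integer $L$ and an event of probability $p>0$ on which $I\subset V([0,1])$ and $|V'|\le L$. On that event, every Borel set $A\subset I$ satisfies $|A|\le L\,|V^{-1}(A)|$. Hence
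$$
\nu(A)=\mathbb E\,|V^{-1}(A)|\ge p|A|/L .
$$

**Sufficiency.** Suppose $\nu$ dominates a positive multiple of the uniform law $\mu$ on $[c-b,c+b]$. Choose $p\in(0,1/2)$ with $p\mu\le\nu/2$.

Let $T$ be the positive linear map on measures that sends $\mathrm{Law}(Y)$ to $\mathrm{Law}(R+\gamma Y)$, for $R$ independent of $Y$. Since $T\nu=\nu$, we also have $pT\mu\le\nu/2$. Let $w(t)=c+b\,U(\omega t)$ with $\omega>0$, so that $w(t)\sim\mu$ for every $t$. Define
$$
Z(s,a)=\begin{cases}
w(s)&\text{with probability }p,\\
R+\gamma w(a)&\text{with probability }p,\\
\text{a constant drawn from }\dfrac{\nu-p\mu-pT\mu}{1-2p}&\text{otherwise.}
\end{cases}
$$

The trace equals $w$ with probability $p$. On the remaining event it is constant, with sub-probability law $\nu-p\mu$. So the target equals $R+\gamma w(a)$ with probability $p$. On the remaining event it has zero action-gradient and sub-probability law $T(\nu-p\mu)=\nu-pT\mu$.

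The same description holds for $Z$ at every $(s,a)$, so $Z$ is consistent. Finally, $\mathbb E|\partial_aZ|=p\gamma b\omega/2$, and $\omega$ is arbitrary. ∎

**Proof of Corollary 4.1.** Here $\nu$ is the Bernoulli convolution with parameter $\gamma$. It is singular for $\gamma<1/2$, by Theorem 2(b). It is also singular when $1/\gamma\in(1,2)$ is a Pisot number (Erdős, 1939).

For $\gamma=2^{-1/j}$, grouping times by their residue modulo $j$ writes $\nu$ as a convolution of $j$ uniform laws.

Solomyak (1995) proves that the Bernoulli convolution has an $L^2$ density for almost every parameter in $(1/2,1)$. Separating even and odd times writes $\nu$ as the convolution of two rescaled Bernoulli convolutions with parameter $\gamma^2$. So $\nu$ has a continuous density for almost every $\gamma\in(2^{-1/2},1)$.

In these last two cases the density is bounded away from zero on an interval. Theorem 4 gives all the claims. ∎
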